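# A Short Proof of Asymptotic Linearity of Truncated Stochastic Approximation Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sharia and Zhong on asymptotic linearity of stochastic approximation with random truncations, random matrix step-sizes and a time-dependent regression function. The linearisation error, multiplied by the inverse step-size, eventually has the same increments as a sum which the hypotheses make negligible. The theorem follows from this in one line, without solving the recursion. The argument accounts for the truncated steps, which the original proof omits, and it also gives a converse.

**Keywords:** stochastic approximation, recursive estimation, asymptotic linearity

## 1 Introduction

This paper concerns the first order behaviour of truncated stochastic approximation (SA). The method of Robbins and Monro (1951) locates a zero $z^0$ of a function $R$, observed with errors $\varepsilon_t$, by the iteration
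$$
Z_t=Z_{t-1}+\gamma_t\,[R(Z_{t-1})+\varepsilon_t],\qquad t=1,2,\dots
$$
(see Kushner and Yin (2003) for the general theory). Statistical problems call for the more flexible scheme
$$
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\gamma_t(Z_{t-1})\big[R_t(Z_{t-1})+\varepsilon_t(Z_{t-1})\big]\Big).
$$
Here the random functions $R_t$ all vanish at $z^0$, the step-size is a random matrix, and $\Phi_{U_t}$ projects onto a random set $U_t$.

Early work on truncations includes Khas'minskii and Nevelson (1972), Fabian (1978) and Chen and Zhu (1986). For the scheme above, Sharia (2014) proved convergence and Sharia and Zhong (2016) obtained rates. The main result of Sharia and Zhong (2017, Theorem 2.4) is that $Z_t$ is asymptotically equivalent to the linear statistic $z^0+\gamma_t(z^0)\sum_{s\le t}\varepsilon_s(z^0)$.

We know of two earlier arguments. For procedures without truncations, Sharia (2010, Lemma 3.1) derives a recursion for the linear statistic and subtracts it from the recursion for $Z_t$. An explicit solution of the resulting equation is then verified by taking differences. Sharia and Zhong (2017) sum the recursion from time 1, solve for $Z_t-z^0$, and subtract the linear statistic. The equation they sum holds only at untruncated steps, so their formula needs a correction (see Example 3.1).

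Both arguments look for an explicit formula for the error. We show that none is needed: it is enough that two sequences eventually have equal increments. This removes the auxiliary recursion, the solution formula, and the bookkeeping for the starting value and the truncated steps. The earlier proofs are themselves short, and the one algebraic fact we use, the product rule for differences, underlies both of them. Our contribution is a shorter and complete argument from that fact, rather than a new method.

Section 2 contains the proof and the converse. Section 3 illustrates the role of the truncations and treats linear procedures.

## 2 Main results

### 2.1 Notation and preliminaries

Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ and a point $z^0\in\mathbb R^m$. For $t\ge1$ and $z\in\mathbb R^m$, let $R_t(z)$ and $\varepsilon_t(z)$ be random vectors in $\mathbb R^m$ and let $\gamma_t(z)$ be a random $m\times m$ matrix, all jointly measurable in $(z,\omega)$. Write $\Phi_U(z)$ for the point of a closed convex set $U$ nearest to $z$. Given $Z_0$ and random closed convex sets $U_t$, we consider the random vectors
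$$
Z_t=\Phi_{U_t}\big(Z_{t-1}+\gamma_t(Z_{t-1})\Psi_t(Z_{t-1})\big),\qquad \Psi_t(z)=R_t(z)+\varepsilon_t(z). \tag{2.1}
$$

In Sharia and Zhong (2017), $R_t(z)$ and $\gamma_t(z)$ are predictable, $R_t(z^0)=0$, the errors are martingale differences, and $z^0\in U_t$ for large $t$. These properties will not be needed.

As in the original statement, the matrices $\gamma_t(z^0)$ are invertible. Put
$$
\Gamma_t=\gamma_t^{-1}(z^0),\qquad \Delta_t=Z_t-z^0,\qquad Z_t^*=z^0+\gamma_t(z^0)\sum_{s=1}^t\varepsilon_s(z^0),
$$
$$
\tilde R_t(z)=\Gamma_t\gamma_t(z)R_t(z),\qquad \tilde\varepsilon_t(z)=\Gamma_t\gamma_t(z)\varepsilon_t(z).
$$
The matrix $\Gamma_0$ may be any finite random matrix.

***Convention.***

- A property holds *eventually* if, for almost every $\omega$, it fails for only finitely many $t$.
- The symbol $\xrightarrow{P}$ denotes convergence in probability as $t\to\infty$. Such convergence is preserved by continuous maps, in particular by sums and matrix products.

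### 2.2 Asymptotic linearity

**Theorem 2.1** (Sharia and Zhong (2017)). *Let $Z_t$ be given by (2.1), and let $A_t$ be invertible random matrices. Assume the following.*

**(E1)** $\;Z_t=Z_{t-1}+\gamma_t(Z_{t-1})\Psi_t(Z_{t-1})$ *eventually.*

**(E2)** $\;A_t^{-1}\xrightarrow{P}0$ *and* $A_t\gamma_t(z^0)A_t\xrightarrow{P}\eta$ *for an a.s. finite random matrix $\eta$.*

**(E3)** $\;\displaystyle A_t^{-1}\sum_{s=1}^t\big[(\Gamma_s-\Gamma_{s-1})\Delta_{s-1}+\tilde R_s(Z_{s-1})\big]\xrightarrow{P}0.$

**(E4)** $\;\displaystyle A_t^{-1}\sum_{s=1}^t\big[\tilde\varepsilon_s(Z_{s-1})-\varepsilon_s(z^0)\big]\xrightarrow{P}0.$

*Then $Z_t$ is asymptotically linear, that is, $A_t(Z_t-Z_t^*)\xrightarrow{P}0$.*

**Proof.** Let $S_t$ be the total of the two sums in (E3) and (E4), so that $A_t^{-1}S_t\xrightarrow{P}0$. Let $D_t=\Gamma_t\Delta_t-\sum_{s=1}^t\varepsilon_s(z^0)$, so that $Z_t-Z_t^*=\gamma_t(z^0)D_t$.

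Condition (E1) says that $\Gamma_t(Z_t-Z_{t-1})=\tilde R_t(Z_{t-1})+\tilde\varepsilon_t(Z_{t-1})$ eventually. Hence, eventually,
$$
D_t-D_{t-1}=(\Gamma_t-\Gamma_{t-1})\Delta_{t-1}+\Gamma_t(Z_t-Z_{t-1})-\varepsilon_t(z^0)=S_t-S_{t-1}. \tag{2.2}
$$
So $D_t-S_t$ is eventually constant in $t$, and therefore converges a.s. to a finite random vector $C$. By (E2),
$$
A_t(Z_t-Z_t^*)=A_t\gamma_t(z^0)A_t\,\big[A_t^{-1}S_t+A_t^{-1}(D_t-S_t)\big]\xrightarrow{P}\eta\,[\,0+0\cdot C\,]=0.\qquad\blacksquare
$$

**Remark 2.2.** The proof uses (E3) and (E4) only through their sum. Also, since the square bracket tends to zero, it suffices that $A_t\gamma_t(z^0)A_t$ be bounded in probability. The proof therefore covers Lemma 3.1 of Sharia (2010) as well, where this matrix converges in distribution.

Nothing below is needed for Theorem 2.1. We next record what the same calculation gives without (E1). As is customary for constrained algorithms (see Kushner and Yin (2003) and Lelong (2010)), we write the truncation as an additive term:
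$$
p_t=Z_t-Z_{t-1}-\gamma_t(Z_{t-1})\Psi_t(Z_{t-1}),\qquad K_t=\sum_{s=1}^t\Gamma_sp_s .
$$

**Proposition 2.3.** *Let $Z_t$ be given by (2.1), let $S_t$ be as above, and assume (E2). Then the condition*

**(L)** $\;A_t^{-1}(S_t+K_t)\xrightarrow{P}0$

*implies that $A_t(Z_t-Z_t^*)\xrightarrow{P}0$. If $\eta$ is a.s. invertible, the converse also holds.*

**Proof.** The first equality in (2.2) holds for every $t\ge1$, and the middle expression equals $S_t-S_{t-1}+\Gamma_tp_t$. Since $D_0=\Gamma_0\Delta_0$ and $S_0=K_0=0$, we obtain
$$
D_t=\Gamma_0\Delta_0+S_t+K_t. \tag{2.3}
$$
As $A_t^{-1}\Gamma_0\Delta_0\xrightarrow{P}0$, condition (L) is equivalent to $A_t^{-1}D_t\xrightarrow{P}0$.

Put $B_t=A_t\gamma_t(z^0)A_t$. Then $A_t(Z_t-Z_t^*)=B_tA_t^{-1}D_t$ and $B_t\xrightarrow{P}\eta$, which gives the first assertion. If $\eta$ is a.s. invertible, then $B_t^{-1}\xrightarrow{P}\eta^{-1}$, and the converse follows from $A_t^{-1}D_t=B_t^{-1}A_t(Z_t-Z_t^*)$. $\blacksquare$

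**Remark 2.4.** Under (E1), the sequence $K_t$ is eventually constant and can be dropped from (L). So, given (E1), (E4) and (E2) with $\eta$ invertible, condition (E3) is necessary as well as sufficient for asymptotic linearity.

## 3 Special models and examples

### 3.1 The classical procedure

Take $m=1$, $z^0=Z_0=0$, $R_t(z)=-z$, $\gamma_t(z)=1/(t+1)$ and $\Gamma_0=1$. Let the errors $\varepsilon_t$ be independent and equal to $\pm1$ with probability $1/2$ each, and let them generate the filtration. Then (2.1) becomes
$$
Z_t=\Phi_{U_t}(Y_t),\qquad Y_t=\frac{tZ_{t-1}+\varepsilon_t}{t+1}.
$$
With $A_t=\sqrt{t+1}$, condition (E2) holds with $\eta=1$. Every summand in (E3) and (E4) is zero, whatever the sets $U_t$. By (2.3), $Z_t-Z_t^*=K_t/(t+1)$.

**Example 3.1** (A single truncation). Let $U_1=\{0\}$ and $U_t=\mathbb R$ for $t\ge2$. All the conditions of Theorem 2.1 hold. Here $p_1=-\varepsilon_1/2$ and $p_t=0$ for $t\ge2$, so
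$$
Z_t-Z_t^*=-\frac{\varepsilon_1}{t+1}\ne0\qquad\text{for all }t\ge1 .
$$
The representation in the proof of Sharia and Zhong (2017) is (2.3) without the term $K_t$, and would give $Z_t=Z_t^*$ eventually. Their theorem is unaffected by this omission. In the proof above, the missing term is part of $C$ and never has to be computed.

**Example 3.2** (Condition (E1) cannot simply be deleted). Let $U_t=[0,\infty)$ for all $t$. Then $Z_t\ge0$, while $A_tZ_t^*$ is asymptotically standard normal. Hence
$$
\liminf_{t\to\infty}P\{A_t(Z_t-Z_t^*)\ge1\}\ \ge\ \lim_{t\to\infty}P\{A_tZ_t^*\le-1\}>0,
$$
and the conclusion of Theorem 2.1 fails although (E2)–(E4) hold.

**Example 3.3** (Infinitely many truncations). Let $U_t=[-|Z_{t-1}|,|Z_{t-1}|]$ when $t$ is a perfect cube, and $U_t=\mathbb R$ otherwise. Since $|Z_t|\le|Y_t|$, induction gives $|Z_t|<1$.

If $t$ is a cube and $\varepsilon_tZ_{t-1}\ge0$, then $|Y_t|>|Z_{t-1}|$ and a truncation occurs. This has conditional probability at least $1/2$ given $\mathcal F_{t-1}$. The probability of no truncation at $n$ given cubes is therefore at most $2^{-n}$. So truncations occur infinitely often a.s., and (E1) fails.

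On the other hand, $Z_{t-1}\in U_t$ gives $|p_t|\le|Y_t-Z_{t-1}|\le2/(t+1)$, and $p_t=0$ unless $t$ is a cube. Thus $|K_t|\le2t^{1/3}$, and $Z_t$ is asymptotically linear by Proposition 2.3.

### 3.2 Linear procedures

Let
$$
Z_t=Z_{t-1}+\gamma_t(h_t-\beta_tZ_{t-1}), \tag{3.1}
$$
where $h_t$ are random vectors, $\beta_t$ are random matrices, and $\gamma_t$ are symmetric positive definite random matrices. This is (2.1) with $U_t=\mathbb R^m$, $R_t(z)=\beta_t(z^0-z)$ and $\varepsilon_t=h_t-\beta_tz^0$. The sufficiency part of the next statement is due to Sharia and Zhong (2017, Corollary 3.7); see also Sharia (2010).

**Corollary 3.4.** *Let $Z_t$ be given by (3.1), with $\gamma_t\xrightarrow{P}0$. Then*
$$
\gamma_t^{-1/2}(Z_t-z^0)-\gamma_t^{1/2}\sum_{s=1}^t\varepsilon_s\xrightarrow{P}0
$$
*if and only if*
$$
\gamma_t^{1/2}\sum_{s=1}^t(\Gamma_s-\Gamma_{s-1}-\beta_s)\Delta_{s-1}\xrightarrow{P}0 .
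$$

**Proof.** Take $A_t=\gamma_t^{-1/2}$. Then (E2) holds with $\eta$ equal to the identity matrix. Also $K_t=0$ and $S_t=\sum_{s=1}^t(\Gamma_s-\Gamma_{s-1}-\beta_s)\Delta_{s-1}$. Now apply Proposition 2.3. $\blacksquare$
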